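# Asymptotics and Limits of Variance Estimation for Lipschitz Penalized Least Squares Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether the variance of a penalized least squares estimator, including the part caused by variable selection, can be estimated from the data. For one coefficient, uniformly consistent estimation is impossible. We show that the obstacle disappears when variances are summed over groups of growing size. Suppose that the errors are independent $N(0,\sigma^2)$ and that the estimator is an $L$-Lipschitz function of the response. With a fixed tuning parameter, this covers the LASSO fit on every design, and the SCAD when its criterion is strongly convex. For a design of rank $r$ and known $\sigma$, we construct a covariance formula from $O(\log^3k)$ refits. Its expected absolute error, summed over $r/k$ prespecified groups, is $O(L^2\sigma^2r/\log^2k)$, uniformly in the regression coefficients. The sandwich formula, the delta method and the parametric bootstrap can all have errors of order $\sigma^2r$.

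We also prove three lower bounds. The group size must diverge. For the total variance of Lipschitz maps, the rate $r/\log^2r$ is optimal among schemes that see only the distances between at most $r/\log^2r$ refits, to polynomial precision. For the LASSO on unrestricted designs, no estimator has worst-case error $O(r^{1-\alpha})$ for any $\alpha>0$. Finally, a subsampling version is consistent for strongly convex penalties without normality or a linear model, provided that the observations are i.i.d. and satisfy a Poincaré inequality and a moment bound.

**Abbreviated Title:** Variance Estimation for Penalized LS.

**AMS subject classifications:** 62J07, 62F40, 62C20.

**Key Words and phrases:** Analytic continuation; bootstrap; LASSO; sandwich formula; SCAD; standard error.

## 1 Introduction

A regression estimate is normally reported with a standard error. After variable selection, that standard error ought to reflect the randomness of the selection. Consider the linear model

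$$\mathbf y=\mu+\varepsilon,\qquad \mu=\mathbf X\beta,\qquad \varepsilon\sim N(0,\sigma^2I_n),\tag{1.1}$$

where $\mathbf X$ is a fixed $n\times d$ matrix of rank $r$. A penalized least squares (PLS) estimator $\hat\beta$ minimizes

$$\frac1{2n}\|\mathbf y-\mathbf X\beta\|^2+P(\beta),\tag{1.2}$$

usually with $P(\beta)=\sum_jp_\lambda(|\beta_j|)$. Li (2001) proposed nonconvex penalties partly because stepwise methods leave the selection error unaccounted for. Following Tibshirani (1996) and Fan and Li (2001), he estimated the covariance of the nonzero coefficients by the sandwich formula

$$\hat\sigma^2(\mathbf X^T\mathbf X+n\Sigma_\lambda)^{-1}\mathbf X^T\mathbf X(\mathbf X^T\mathbf X+n\Sigma_\lambda)^{-1},\qquad\Sigma_\lambda=\mathrm{diag}\{p'_\lambda(|\hat\beta_j|)/|\hat\beta_j|\}.\tag{1.3}$$

See also Hunter and Li (2005). Li found that the formula tends to be too small, and attributed this to the sample size. He also studied coefficients of order $n^{-1/2}$. This leaves a basic question: is there a variance formula that stays correct when many coefficients lie near the selection threshold?

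The known answers are restrictive or negative. Fan and Peng (2004) proved consistency of the sandwich formula when $d$ grows slowly and the nonzero coefficients are far above the threshold. The modified bootstrap of Chatterjee and Lahiri (2011) is consistent pointwise in fixed dimension. Leeb and Pötscher (2006) showed that the risk and distribution of shrinkage estimators cannot be estimated uniformly; see also Pötscher (2009). When $d$ is proportional to $n$, the usual resampling methods fail even for unpenalized or ridge estimators (El Karoui and Purdom, 2018; Clarté et al., 2024). Debiasing (Zhang and Zhang, 2014) gives standard errors for a different estimator. Stein's unbiased risk estimate (Stein, 1981; Bellec and Zhang, 2021) works on any design, but it does not separate variance from squared bias.

Our main contribution is a positive answer for all Lipschitz estimators. We construct a matrix $\hat C$, to be used in place of (1.3), whose diagonal sums over large groups estimate the corresponding sums of variances. No condition is imposed on $\beta$. For example, for the LASSO on any design of rank $r\ge2$ with known $\sigma$,

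$$\sup_\beta E\big|\mathrm{tr}\,\hat C-\mathrm{tr\,cov}(\mathbf X\hat\beta)\big|\le\frac{K\sigma^2r}{\log^2r},\tag{1.4}$$

where $K$ is an absolute constant. Here $\sigma^2r$ is the total variance of the least squares fit. We know of no earlier estimator with error $o(\sigma^2r)$ in this generality. We also treat unknown $\sigma$ when $n-r\to\infty$, and sharpen (1.4) when the selected model is small.

The slow convergence in (1.4) is not an artifact. Its order is optimal, over Lipschitz maps, for the refitting schemes defined in Section 4.2. Even with full knowledge of the estimator and unlimited computation, no power of $r$ can be gained for the LASSO on unrestricted designs.

The idea is as follows. Let $G(\rho)$ be half the mean squared distance between the fits to two data sets whose errors have correlation $\rho$. The total variance is $G(0)$. We cannot produce an independent replicate of the data, but adding a little noise produces highly correlated replicates. The function $G$ extends to a bounded analytic function on the unit disc, whatever the dimension, so it can be extrapolated to $\rho=0$. The extrapolation weights are large, and concentration of measure compensates for them. A decomposition over many noise levels then controls the bias caused by the added noise.

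Several ingredients have a history. Adding noise to the response goes back at least to Breiman (1992); Oliveira, Lei and Tibshirani (2024) use coupled perturbations to estimate risk. Simulation followed by extrapolation is the principle of Cook and Stefanski (1994). The expansion of $G$ underlies the variance inequalities of Efron and Stein (1981) and Houdré and Kagan (1995). Extrapolation by large alternating weights is used for unseen species (Good and Toulmin, 1956; Orlitsky, Suresh and Wu, 2016) and for population recovery (Moitra and Saks, 2013; Polyanskiy, Suresh and Wu, 2017).

Section 2 gives conditions for the Lipschitz property and shows that the existing formulas fail. Section 3 constructs the new formula and derives its rate. Section 4 contains the lower bounds, and Section 5 treats random designs and misspecified models. Throughout, $\lambda$ is nonrandom, $\Pi$ is the projection on the column space of $\mathbf X$, and $Z$ is standard normal with density $\varphi$ and distribution function $\Phi$. Except in Section 5, $K$ denotes an absolute constant that may change from line to line.

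## 2 Continuity and the Sandwich Formula

Assume that (1.2) has a minimizer for every $\mathbf y$, and that for some $0\le\kappa<1$,

$$P(\beta)+\frac{\kappa}{2n}\|\mathbf X\beta\|^2\quad\text{is convex}.\tag{2.1}$$

A convex penalty satisfies (2.1) with $\kappa=0$ on every design. Let $\gamma$ be the smallest eigenvalue of $\mathbf X^T\mathbf X/n$. The SCAD penalty with parameter $a>2$ satisfies (2.1) with $\kappa=1/\{(a-1)\gamma\}$ whenever $(a-1)\gamma>1$. The following fact is standard; compare Zhang (2010).

**Proposition 2.1** *Under (2.1), the fit $\hat\mu=\mathbf X\hat\beta$ satisfies*

$$(1-\kappa)\|\hat\mu(\mathbf y)-\hat\mu(\mathbf y')\|^2\le(\mathbf y-\mathbf y')^T\{\hat\mu(\mathbf y)-\hat\mu(\mathbf y')\}.\tag{2.2}$$

*Hence $\hat\mu$ is a $(1-\kappa)^{-1}$-Lipschitz function of $\Pi\mathbf y$. If $\gamma>0$, then $\hat\beta$ is a $(1-\kappa)^{-1}(n\gamma)^{-1/2}$-Lipschitz function of $\Pi\mathbf y$.*

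**Proof.** Let $Q_{\mathbf y}$ be the criterion (1.2). By (2.1), $Q_{\mathbf y}(\beta)\ge Q_{\mathbf y}(\hat\beta)+(1-\kappa)\|\mathbf X(\beta-\hat\beta)\|^2/(2n)$. Take $\beta=\hat\beta(\mathbf y')$ and add the inequality with $\mathbf y$ and $\mathbf y'$ interchanged. ∎

Now suppose that $\mathbf X^T\mathbf X=nI_d$ and that $\sigma$ is known. Put $\theta_j=\sqrt n\beta_j/\sigma$ and $\tau=\sqrt n\lambda/\sigma$. Then $\sqrt n\hat\beta_j/\sigma=\eta(z_j)$, where the $z_j\sim N(\theta_j,1)$ are independent and $\eta$ is the thresholding rule of the penalty. In units of $\sigma^2/n$, the variance of $\hat\beta_j$ is

$$v(\theta_j)=\mathrm{var}\,\eta(\theta_j+Z).$$

By the stationarity equation, (1.3) estimates it by $\{\eta(z_j)/z_j\}^2$. The delta method uses $\eta'(z_j)^2$. The parametric bootstrap uses $v(z_j)$ or $v(\eta(z_j))$, according to where it is centered.

**Proposition 2.2** *In this setting, let $d\to\infty$, and consider the ratio of the estimated to the true total variance.*

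*(a) For the SCAD or the LASSO, suppose that $\tau\to\infty$ and all $\theta_j=3\tau/2$. Then the ratio for the sandwich formula tends to $1/9$ in probability.*

*(b) For the LASSO, suppose that $\tau>0$ is fixed and $\beta=0$. Then the ratio tends in probability to a constant. The constant is below one for the sandwich formula, and above one for the delta method and both bootstraps.*

**Proof.** Both rules are Lipschitz uniformly in $\tau$, satisfy $|\eta(z)|\le|z|$, and equal $z-\tau$ on $[\tau,2\tau]$. Thus $v(3\tau/2)\to1$, while $\{\eta(z_j)/z_j\}^2\to1/9$ in mean. This proves (a).

For (b), apply the law of large numbers. The function $\{\eta(z)/z\}^2$ is nonconstant and nondecreasing in $|z|$, so it is positively correlated with $Z^2$. Its mean is therefore below $E\eta(Z)^2=v(0)$. The Gaussian Poincaré inequality is strict for nonaffine functions, so $E\eta'(Z)^2>v(0)$. Finally, $\eta\eta'=\eta$ gives

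$$v'(\theta)=2E\eta(\theta+Z)\Pr(|\theta+Z|\le\tau).$$

Hence $v$ is strictly increasing in $|\theta|$, which settles both bootstraps. ∎

In case (a), each variable is selected with probability tending to one, yet the reported standard errors are a third of the true ones. The underestimation can thus persist at arbitrarily large sample sizes.

## 3 A Consistent Variance Formula

Let $f:\mathbb R^n\to\mathbb R^q$ be $L$-Lipschitz, for instance $f=\hat\mu$ or $f=\hat\beta$. Write $C=\mathrm{cov}\,f(\mathbf y)$ and $V=\mathrm{tr}\,C$. For a group $A\subset\{1,\ldots,q\}$, let $\mathrm{tr}_A$ denote the sum of the diagonal entries indexed by $A$.

We use two classical facts (see O'Donnell, 2014, Chapter 11). Let $z$ and $z'$ be jointly normal vectors, each standard, with cross-covariance $\rho I$. For square integrable vector-valued functions $g$ and $\tilde g$,

$$E\,g(z)^T\tilde g(z')=\sum_{\nu\ge0}\rho^\nu\langle g^{(\nu)},\tilde g^{(\nu)}\rangle,\qquad\sum_{\nu\ge0}|\langle g^{(\nu)},\tilde g^{(\nu)}\rangle|\le\|g\|_2\|\tilde g\|_2.\tag{3.1}$$

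Here $g^{(\nu)}$ is the Hermite component of degree $\nu$, and the inner product and norm are those of Gaussian $L^2$. The second fact is the Poincaré inequality $\mathrm{var}\,g(z)\le E\|\nabla g(z)\|^2$ for real, locally Lipschitz $g$.

### 3.1 Extrapolation weights

For an interval $[\alpha,\alpha']\subset(0,1)$ and an integer $m\ge1$, define nodes and weights by

$$\rho_l=\alpha+\frac lm(\alpha'-\alpha),\qquad w_l=(1-\rho_l^2)\prod_{i\ne l}\frac{\rho_i(1-\rho_i\rho_l)}{\rho_i-\rho_l},\qquad l=1,\ldots,m.\tag{3.2}$$

The next lemma is the classical Blaschke product argument from optimal recovery (Osipenko, 2000).

**Lemma 3.1** *If $H$ is analytic in the open unit disc and continuous on its closure, then*

$$\Big|H(0)-\sum_lw_lH(\rho_l)\Big|\le(\alpha')^m\|H\|_\infty.$$

*Moreover, $\sum_l|w_l|\le\{4e(1-\alpha)/(\alpha'-\alpha)\}^m$.*

**Proof.** Let $B(\zeta)=\prod_l(\rho_l-\zeta)/(1-\rho_l\zeta)$. By the residue theorem,

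$$H(0)-\sum_lw_lH(\rho_l)=\frac{B(0)}{2\pi\mathrm i}\oint_{|\zeta|=1}\frac{H(\zeta)}{\zeta B(\zeta)}\,d\zeta .$$

The first claim follows because $|B|=1$ on the circle and $B(0)\le(\alpha')^m$. For the second, note that $1-\rho_i\rho_l\le2(1-\alpha)$ and

$$\prod_{i\ne l}|\rho_i-\rho_l|=\{(\alpha'-\alpha)/m\}^{m-1}(l-1)!\,(m-l)!.$$

Summing over $l$ gives $\sum_l|w_l|\le\{4(1-\alpha)/(\alpha'-\alpha)\}^{m-1}m^m/m!$, and $m^m/m!\le e^m$. ∎

### 3.2 The estimator

Fix an integer $M\ge1$ and put $h=1/(2M)$. Let $1\le i,j\le M$, and let $\rho$ satisfy

$$\cos\{(i+j)h\}\le\rho\le\cos\{(i-j)h\}.\tag{3.3}$$

Independently of $\mathbf y$, draw jointly normal vectors $\xi$ and $\xi'$, each standard, with cross-covariance

$$\frac{\rho-\cos(ih)\cos(jh)}{\sin(ih)\sin(jh)}\,I_n.$$

By (3.3), the scalar factor lies in $[-1,1]$. Refit twice, and set

$$\Delta=f\{\mathbf y+\sigma\tan(ih)\xi\}-f\{\mathbf y+\sigma\tan(jh)\xi'\},\qquad\hat G_{ij}(\rho)=\tfrac12\Delta\Delta^T.$$

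Set $\hat G_{ij}=0$ if $i$ or $j$ equals $M+1$.

For $i\le j$, let $\rho_{ijl}$ and $w_{ijl}$ be the nodes and weights (3.2) for

$$[\alpha,\alpha']=[\cos\{(i+j)h\},\cos(jh)],\qquad m=\lceil M/b_{ij}\rceil,\qquad b_{ij}=\log(16ej/i).$$

Use the same nodes and weights for the pair $(j,i)$. The proposed covariance formula is

$$\hat C=\sum_{i,j=1}^M\sum_lw_{ijl}\,\big(\hat G_{ij}-\hat G_{i+1,j}-\hat G_{i,j+1}+\hat G_{i+1,j+1}\big)(\rho_{ijl}).\tag{3.4}$$

Each index pair $(i',j')$ in the $(i,j)$ term has $|i'-j'|\le\max(i,j)$ and $i'+j'\ge i+j$. Hence (3.3) holds wherever it is needed. The formula uses $O(M^3)$ refits and no derivatives of $f$.

### 3.3 Rates of convergence

Measure the sensitivity of $f$ to the noise level by

$$R=\sup_{1\le t<t'\le1.2}\frac{E\|f(\mu+t'\varepsilon)-f(\mu+t\varepsilon)\|^2}{(t'-t)^2}.$$

Let $\|\cdot\|_*$ denote the sum of the singular values.

**Theorem 3.1** *Suppose that $\mathbf y\sim N(\mu,\sigma^2I_n)$ with $\sigma$ known, and that $f$ is $L$-Lipschitz. For every $\mu$ and $M$,*

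$$\|E\hat C-C\|_*\le KM^{-2}(V+R).\tag{3.5}$$

*For any nonrandom disjoint groups $A_1,\ldots,A_J$,*

$$\sum_{u=1}^JE|\mathrm{tr}_{A_u}(\hat C-C)|\le KM^{-2}(V+R)+Ke^{2M}L\sigma\sqrt{J(V+R)}.\tag{3.6}$$

**Proof.** Adding a constant to $f$ changes nothing, so assume that $Ef(\mathbf y)=0$. Put $t_i=\sec(ih)$ and $f_i(z)=f(\mu+\sigma t_iz)$ for $0\le i\le M$. Then $t_M<1.2$, $t_1-1\le h^2$, and $t_{i+1}-t_i\le3ih^2$ for $1\le i<M$. Since $\|f_0\|_2^2=V$, the definition of $R$ gives

$$\|f_i\|_2^2\le2(V+R),\qquad\|f_1-f_0\|_2\le h^2\sqrt R,\qquad\|f_{i+1}-f_i\|_2\le3ih^2\sqrt R\quad(1\le i<M).\tag{3.7}$$

We first bound the bias of the trace. The vector $\Delta$ equals $f_i(z)-f_j(z')$, where

$$z=\cos(ih)\varepsilon/\sigma+\sin(ih)\xi,\qquad z'=\cos(jh)\varepsilon/\sigma+\sin(jh)\xi'.$$

These are standard normal vectors with cross-covariance $\rho I_n$. By (3.1), $E\,\mathrm{tr}\,\hat G_{ij}(\rho)=G_{ij}(\rho)$, where

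$$G_{ij}(\zeta)=\tfrac12\|f_i\|_2^2+\tfrac12\|f_j\|_2^2-\sum_\nu\zeta^\nu\langle f_i^{(\nu)},f_j^{(\nu)}\rangle.$$

The series converges absolutely on the closed unit disc, and $\|G_{ij}\|_\infty\le4(V+R)$. Put $G_{ij}=0$ if an index equals $M+1$, and define

$$H_{ij}=G_{ij}-G_{i+1,j}-G_{i,j+1}+G_{i+1,j+1}.$$

The sum of the $H_{ij}(0)$ telescopes to $G_{11}(0)=\mathrm{tr\,cov}\,f_1(z)$. By (3.7), this differs from $V$ by at most $Kh^2(V+R)$.

Since $\cos x\le e^{-x^2/2}$ on $[0,1]$, Lemma 3.1 now yields

$$|E\,\mathrm{tr}\,\hat C-V|\le Kh^2(V+R)+2\sum_{i\le j}\|H_{ij}\|_\infty\exp\Big(-\frac{j^2}{8Mb_{ij}}\Big).\tag{3.8}$$

The terms with $j=M$ contribute at most

$$KM(V+R)\exp\Big\{-\frac{M}{8\log(16eM)}\Big\}\le KM^{-2}(V+R).$$

For $i\le j<M$ the squared norms cancel, and

$$H_{ij}(\zeta)=-\sum_\nu\zeta^\nu\big\langle(f_{i+1}-f_i)^{(\nu)},(f_{j+1}-f_j)^{(\nu)}\big\rangle.$$

Thus $\|H_{ij}\|_\infty\le9ijh^4R$, by (3.1) and (3.7). Using $e^{-x}\le\min(1,6x^{-3})$, the exponential in (3.8) is at most $Kb_{ij}^3\min(1,M^3j^{-6})$. Also $\sum_{i\le j}ib_{ij}^3\le Kj^2$, because $x\log^3(16e/x)$ is bounded on $(0,1]$. These terms therefore contribute at most

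$$Kh^4R\sum_{j\ge1}j^3\min(1,M^3j^{-6})\le Kh^4RM^2\le KM^{-2}R.$$

Hence $|\mathrm{tr}(E\hat C-C)|\le KM^{-2}(V+R)$.

Let $\Pi_+$ and $\Pi_-$ be the projections on the positive and negative eigenspaces of the nonrandom symmetric matrix $E\hat C-C$. Replacing $f$ by $\Pi_\pm f$ does not increase $V$ or $R$. The trace bound for these two maps gives (3.5).

It remains to bound the fluctuation. As a function of the underlying independent standard normal variables, each $\Delta$ is $3L\sigma$-Lipschitz. The Poincaré inequality gives

$$\mathrm{var}\big(\tfrac12\|\Delta_A\|^2\big)\le9L^2\sigma^2E\|\Delta_A\|^2.$$

By the Cauchy–Schwarz inequality and (3.7), the standard deviations for the $J$ groups sum to at most $KL\sigma\sqrt{J(V+R)}$. By Lemma 3.1, $\sum_l|w_{ijl}|\le e^{M+b_{ij}}\le16eMe^M$. Therefore

$$\sum_{i,j,l}|w_{ijl}|\le Ke^{2M}.\tag{3.9}$$

This gives the second term of (3.6). The first follows from (3.5), because the absolute diagonal entries of a matrix sum to at most its $\|\cdot\|_*$ norm. ∎

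**Theorem 3.2** *In model (1.1), let $f$ be an $L$-Lipschitz function of $\Pi\mathbf y$. Let $A_1,\ldots,A_J$ be nonrandom disjoint groups, let $2\le k\le r/J$, and take $M=\lceil(\log k)/5\rceil$. If $\sigma$ is known, then*

$$\sup_\beta\sum_{u=1}^JE|\mathrm{tr}_{A_u}(\hat C-C)|\le\frac{KL^2\sigma^2r}{\log^2k}.\tag{3.10}$$

*If also $k\le n-r$, then (3.10) remains true when $\sigma^2$ is replaced in (3.4) by $\hat\sigma^2=\|\mathbf y-\Pi\mathbf y\|^2/(n-r)$.*

**Proof.** Both $V$ and $R$ are at most $L^2E\|\Pi\varepsilon\|^2=L^2\sigma^2r$. Hence the right side of (3.6) is at most $KL^2\sigma^2r(M^{-2}+k^{-1/10})$, which gives (3.10).

Let $\tilde\Delta$ be the version of $\Delta$ computed with $\hat\sigma$, and put $\Xi=\|\Pi\xi\|+\|\Pi\xi'\|$. Then

$$\|\tilde\Delta-\Delta\|\le L|\hat\sigma-\sigma|\Xi,\qquad\|\tilde\Delta\|+\|\Delta\|\le L(\hat\sigma+\sigma)\Xi.$$

So $\|\tilde\Delta\tilde\Delta^T-\Delta\Delta^T\|_*\le L^2|\hat\sigma^2-\sigma^2|\Xi^2$. The variable $\Xi$ is independent of $\hat\sigma$, $E\Xi^2\le4r$, and $E|\hat\sigma^2-\sigma^2|\le\sigma^2\sqrt{2/k}$. By (3.9), the additional error is at most $KL^2\sigma^2rk^{-1/10}$. ∎

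Taking $f=\hat\mu$ and $J=1$ gives (1.4). For $f=\hat\beta$, suppose that $\gamma$ and $1-\kappa$ are bounded away from zero, and divide the coefficients into groups of size $k$. Averaged over groups, the error in the mean variance of $\sqrt n\hat\beta_j$ within a group is then $O(\sigma^2/\log^2k)$. This tends to zero however slowly $k$ grows.

The bound (3.10) is on the scale of the full model. When few variables are selected, it can be put on the scale of the selected model.

**Theorem 3.3** *Assume (1.1) with known $\sigma$, and (2.1). Let $\hat S(\mathbf y)$ be the support of a measurable choice of $\hat\beta$. Suppose that $E|\hat S(\mu+t\varepsilon)|\le s$ for all $t\in[1,1.2]$, where $2\le s\le d$. For $f=\hat\mu$ and $M=\lceil(\log s)/5\rceil$,*

$$E|\mathrm{tr}\,\hat C-V|\le\frac{K\sigma^2s\log(ed/s)}{(1-\kappa)^2\log^2s}.$$

**Proof.** Put $L=(1-\kappa)^{-1}$, and let $\Pi_S$ project on the columns indexed by $S$. If $\hat S(\mathbf y)=\hat S(\mathbf y')=S$, then (2.2) gives $\|f(\mathbf y)-f(\mathbf y')\|\le L\|\Pi_S(\mathbf y-\mathbf y')\|$. Almost every point of $\{\hat S=S\}$ is a density point at which $f$ is differentiable. Hence, almost everywhere, the Jacobian satisfies $\|f'u\|\le L\|\Pi_{\hat S}u\|$ for all $u$. The Poincaré inequality gives $V\le L^2\sigma^2s$. Integrating along rays gives

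$$R\le L^2\sup_tE\|\Pi_{\hat S(\mu+t\varepsilon)}\varepsilon\|^2.$$

Let $\ell(x)=x\log(ed/x)$, with $\ell(0)=0$. This function is concave and increasing on $[0,d]$. Since $\binom dj\le e^{\ell(j)}$ and $Ee^{\chi_j^2/4}=2^{j/2}$,

$$E\max_S\exp\Big\{\frac{\|\Pi_S\varepsilon\|^2}{4\sigma^2}-2\ell(|S|)\Big\}\le\sum_{j\ge0}(\sqrt2/e)^j<3.$$

Two applications of Jensen's inequality give $R\le KL^2\sigma^2\ell(s)$. Substitute these bounds in (3.6) with $J=1$. ∎

For fixed $\kappa$, the error is thus $o(\sigma^2s)$ whenever $s\to\infty$ and $d$ is at most a fixed power of $s$.

Some stability assumption is needed for results of this kind. The discontinuous statistic $\sigma\sqrt r\,I(y_1>0)$ has variance $\sigma^2r\Phi(\mu_1/\sigma)\Phi(-\mu_1/\sigma)$. This cannot be estimated with error $o(\sigma^2r)$ when $\mu$ is unrestricted.

## 4 Lower Bounds

### 4.1 Groups of bounded size

The following is a simple instance of the phenomenon found by Leeb and Pötscher (2006). It shows that the condition $k\to\infty$ in Theorem 3.2 is necessary for consistency.

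**Proposition 4.1** *Consider the LASSO or the SCAD in the orthogonal setting of Section 2, with $\tau>0$ fixed. Divide the coefficients into groups of size $k$. There is a $c>0$, not depending on $n$ or $d$, such that any estimators $\hat V_A$ satisfy*

$$\sup_\beta\sum_AE|\hat V_A-\mathrm{tr}_A\,\mathrm{cov}\,\hat\beta|\ge c\sigma^2d/n.$$

**Proof.** The function $v$ is not constant. For the LASSO this was shown above. For the SCAD, let $u(\theta)=E\eta(\theta+Z)$. Then $u(0)=0$ and $u(\theta)-\theta\to0$ as $\theta\to\infty$, so $u'\ge1$ at some point. There $v>u'^2\ge1$, because $\eta$ is not affine. On the other hand, $v(\theta)\to1$ as $\theta\to\infty$.

Choose $\theta$ and $\theta'$ with $v(\theta)\ne v(\theta')$. Independently for each group, set all its standardized coefficients to $\theta$, or all to $\theta'$, with equal probability. The Bayes risk for each group is

$$(\sigma^2k/n)\,|v(\theta)-v(\theta')|\,\Phi(-\sqrt k\,|\theta-\theta'|/2).$$

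Summing over the $d/k$ groups completes the proof. ∎

### 4.2 Refitting schemes

In the rest of Section 4 we take $n=r$ and $\sigma=1$. A *refitting scheme* observes $\mathbf y$ and chooses pseudo-responses $\mathbf y_1,\ldots,\mathbf y_Q$, sequentially and possibly at random. After each choice it learns the squared distances $\|f(\mathbf y_i)-f(\mathbf y_j)\|^2$ between the refits made so far, up to arbitrary rounding errors of a given size. It has no other information about $f$.

The estimator $\mathrm{tr}\,\hat C$ is such a scheme, with $Q=O(\log^3r)$. By (3.9), rounding errors of size at most one do not affect its rate.

**Theorem 4.1** *For each $A>0$ there is a $c>0$ such that the following holds for all large $r$. For every refitting scheme with $Q\le r/\log^2r$, there are a 1-Lipschitz map $f$ into a Euclidean space, a mean $\mu$, and rounding errors of size at most $r^{-A}$, for which the output $\hat V$ satisfies*

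$$E|\hat V-V|\ge cr/\log^2r.$$

**Proof.** As in lower bounds for population recovery, we use an analytic function that is very flat at one:

$$U(\zeta)=(1-\zeta)^6\exp\{-1/(1-\zeta)\}=\sum_{j\ge0}u_j\zeta^j.$$

Its third derivative is bounded in the unit disc, so $\sum_jj|u_j|<\infty$. Also $u_0=1/e$. Put $\delta=1/\{6(A+2)\log r\}$. Truncate the series to a polynomial $U_N$, with $N$ so large that $\sum_{j>N}|u_j|\le r^{-A-2}$. Then

$$|U_N(\rho)|\le2r^{-A-2}\qquad\text{for }1-6\delta\le\rho\le1.\tag{4.1}$$

Let $u_j^+$ and $u_j^-$ be the positive and negative parts of $u_j$. For a unit vector $\omega$, define $\Psi_\pm(\omega)=\big((u_j^\pm)^{1/2}\omega^{\otimes j}\big)_{j\le N}$. Since $1-\rho^j\le j(1-\rho)$, these maps are bounded and Lipschitz with absolute constants. They satisfy

$$\Psi_+(\omega)^T\Psi_+(\omega')-\Psi_-(\omega)^T\Psi_-(\omega')=U_N(\omega^T\omega').\tag{4.2}$$

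Define

$$\chi(x)=\big(\delta\sqrt r-\big|\|x\|-\sqrt r\big|\big)_+,\qquad f_\pm(\mu+x)=c_0\chi(x)\Psi_\pm(x/\|x\|).$$

The function $\chi$ is 1-Lipschitz and at most $\|x\|$. So both maps are 1-Lipschitz for a small absolute constant $c_0\le1$.

The length and direction of $\varepsilon$ are independent, and $E\chi(\varepsilon)=\delta\sqrt r-O(1)$. Let $\omega$ and $\omega'$ be independent uniform directions, so that $\omega^T\omega'\to0$ in probability. The total variances of $f_\pm$ satisfy

$$V_--V_+=c_0^2\big[\{E\chi(\varepsilon)\}^2\,EU_N(\omega^T\omega')-E\chi(\varepsilon)^2\,U_N(1)\big]=\{c_0^2/e+o(1)\}\delta^2r.\tag{4.3}$$

We show that the scheme cannot distinguish the two maps. Give $\mu$ the prior $N(0,T^2I)$. As $T\to\infty$, the law of $(\mathbf y,\varepsilon)$ approaches the product of its marginals in total variation. We may therefore treat $\varepsilon$ as independent of $\mathbf y$, at an arbitrarily small cost in probability.

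Run the scheme with exact answers from $f_+$. By Gram–Schmidt, choose orthonormal vectors $e_1,\ldots,e_Q$ successively, so that $\mathbf y_i-\mathbf y$ lies in the span of $e_1,\ldots,e_i$. The answers up to step $i$ depend on $\varepsilon$ only through $\|\varepsilon\|$ and $e_1^T\varepsilon,\ldots,e_i^T\varepsilon$. Given these quantities, the remaining component of $\varepsilon$ has a uniform direction. By induction, $(e_i^T\varepsilon)_{i\le Q}$ has the law of the first $Q$ coordinates of $\varepsilon$.

Let $\varepsilon^\perp$ be the component of $\varepsilon$ orthogonal to all the $e_i$. Since $Q=o(\delta r)$, we have $\|\varepsilon^\perp\|^2\ge(1-\delta)r$ with probability tending to one. Every vector $x_i=\mathbf y_i-\mu$ has this same orthogonal component. If $\chi(x_i)>0$, the angle between $x_i$ and $\varepsilon^\perp$ is then acute, with squared cosine at least

$$(1-\delta)/(1+\delta)^2\ge1-3\delta.$$

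Any two such $x_i$ make an angle with cosine at least $1-6\delta$. By (4.1) and (4.2), the squared distances under $f_+$ and $f_-$ differ by at most $8\delta^2r^{-A-1}\le r^{-A}$.

Under $f_-$, let the rounding return the answers of $f_+$ whenever they are within tolerance. The two runs then have the same output with probability tending to one. The theorem follows from (4.3), on averaging over $\mu$ and the sign. ∎

### 4.3 Arbitrary estimators

The maps in Theorem 4.1 are not PLS estimators, and the scheme is not told which map it is refitting. The next bound has neither restriction. The designs it uses have unstandardized columns, and their number is not bounded.

**Theorem 4.2** *Let $\alpha>0$ and $\lambda>0$. For all large $n$, there is a design with $n$ rows and rank $n$ such that the total variance $V$ of the LASSO fit satisfies*

$$\inf_{\hat V}\sup_\beta E|\hat V(\mathbf y)-V|\ge n^{1-\alpha}.$$

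**Proof.** We may assume that $\alpha<1/2$. For a function $g$, write $\bar g(\mu)=Eg(\mu+\varepsilon)$.

*Step 1: hiding one uncertain sign.* We work at the detection boundary for one exceptional coordinate (see Ingster and Suslina, 2003). Let $b$ be a large integer and $\Lambda=\sqrt{2\log b}$. Let $\nu_0$ be uniform on $\{-\Lambda,\Lambda\}^b$. Obtain $\nu_1$ from $\nu_0$ by setting one uniformly chosen coordinate to zero. The densities $q_0$ and $q_1$ of $\mu+\varepsilon$ under these priors satisfy

$$\frac{q_1(x)}{q_0(x)}=\sum_{i=1}^b\frac1{\cosh(\Lambda x_i)}.$$

Under $q_0$, the summands are independent and the sum has mean one. The part of the sum with $|x_i|\le\Lambda^{-1/2}$ has mean $\Pr(|Z|\le\Lambda^{-1/2})$. The other part has variance at most $1/\cosh\sqrt\Lambda$. Hence $\|q_1-q_0\|_1\to0$ as $b\to\infty$.

Let $\psi$ be smooth, odd and nondecreasing, with $\psi=1$ on $[1/\Lambda,\infty)$. Put $g(x)=\prod_i\psi(x_i)$. Then $\bar\psi(0)=0$ and $\bar\psi'(0)\to\sqrt{2/\pi}$. Also

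$$1-\bar\psi(\Lambda)\le2\Phi(1/\Lambda-\Lambda)=o(1/b),\qquad0\le\bar\psi'(\Lambda)\le2\varphi(\Lambda-1/\Lambda)=O(1/b).$$

It follows that

$$a_0:=\int\bar g^2\,d(\nu_0-\nu_1)\to1,\qquad a_1:=\int\|\nabla\bar g\|^2\,d(\nu_0-\nu_1)\to-2/\pi.$$

Fix $\delta\le1/6$ with $\log5/\log(1/\delta)\le\alpha/4$. Then fix $b$ so that $\|q_1-q_0\|_1\le\delta$, $a_0\ge1/2$ and $a_1\le-1/2$.

*Step 2: amplification.* We use the parity construction familiar from Sahai and Vadhan (2003). Let $m=\lceil2\log n/\log(1/\delta)\rceil$ and $N=mb$. Let $\pi_0$ and $\pi_1$ be the uniform mixtures of $\nu_{i_1}\otimes\cdots\otimes\nu_{i_m}$ over binary strings of even and odd sum, respectively. Then

$$\pi_0-\pi_1=2^{1-m}(\nu_0-\nu_1)^{\otimes m}.$$

The corresponding laws of the data are therefore within $\delta^m\le n^{-2}$ in $L_1$.

Let $G=g^{\otimes m}$, a function on $\mathbb R^N$. Its first and second partial derivatives are bounded by some $K_b\ge1$ not depending on $m$. Put

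$$c=1/(4K_bN),\qquad F(x)=x/2+c\nabla G(x).$$

The Jacobian of $F$ is symmetric with eigenvalues in $[1/4,3/4]$. By Gaussian integration by parts, the total variance of $F(\mu+\varepsilon)$ is

$$V_F(\mu)=\frac N4+E\big\{c\,\mathrm{tr}\,\nabla^2G+c^2\|\nabla G\|^2\big\}(\mu+\varepsilon)-c^2\|\nabla\bar G(\mu)\|^2.$$

The function in braces is bounded by one. Moreover,

$$\int\|\nabla\bar G\|^2\,d(\pi_0-\pi_1)=2^{1-m}m\,a_1a_0^{m-1}\le-4^{-m}.$$

Thus, for large $n$,

$$\int V_F\,d(\pi_0-\pi_1)\ge c^24^{-m}-\delta^m\ge5^{-m}\ge n^{-\alpha/2}/5.$$

Split $n-1$ coordinates into $T=\lfloor(n-1)/N\rfloor$ blocks and a remainder. Apply $F$ to each block and $x\mapsto x/2$ to the remainder, and call the resulting map $\mathbf F$. Draw the block means independently, either all from $\pi_0$ or all from $\pi_1$, and set the remaining means to zero.

The two laws of the data are within $1/n$ in $L_1$. The two prior means of the total variance of $\mathbf F$ differ by at least $\Gamma=Tn^{-\alpha/2}/5$. Since $0\le V_F\le N$, the prior standard deviations are at most $N\sqrt T=o(\Gamma)$. So every estimator errs by at least $\Gamma/4$, with probability at least $1/3$, under one of the priors. Note that $\Gamma/n^{1-\alpha}\to\infty$.

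*Step 3: reduction to the LASSO.* We have $x-\mathbf F(x)=\nabla W(x)$ for a function $W$ whose Hessian has eigenvalues in $[1/4,3/4]$. Let $W^*$ be its convex conjugate. The function $\phi=W^*-\|\cdot\|^2/2$ is strongly convex, and we add a constant to make it nonnegative. Then $x_0-\mathbf F(x_0)$ minimizes $\|x-x_0\|^2/2+\phi(x)$.

For large $D$, consider the symmetric convex body

$$\mathcal K_D=\{(x,t)\in\mathbb R^{n-1}\times\mathbb R:\ -1+\phi(-x)/D\le t\le1-\phi(x)/D\}.$$

When $D+z\ge1$, the projection of $(x_0,D+z)$ on $\mathcal K_D$ has $t=1-\phi(x)/D$, where $x$ minimizes

$$\frac12\|x-x_0\|^2+\frac{D+z-1}{D}\phi(x)+\frac{\phi(x)^2}{2D^2}\quad\text{subject to}\quad\phi(x)+\phi(-x)\le2D.$$

As $D\to\infty$, the projection therefore tends to $(x_0-\mathbf F(x_0),1)$.

The LASSO residual is the projection of the response on $\{u:\|\mathbf X^Tu\|_\infty\le n\lambda\}$ (Tibshirani and Taylor, 2012). Bounded polytopes of this form approximate $\mathcal K_D$ arbitrarily well. Hence there is a sequence of values of $D$, and of designs of rank $n$, along which the LASSO fit at $(x_0,D+z)$, minus $(0,D-1)$, tends pointwise to $(\mathbf F(x_0),z)$.

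These maps are 1-Lipschitz, so their variances converge by dominated convergence. Our priors have finite support. For one of these designs, therefore, the LASSO variance at the mean $(\mu,D)$ is within two of the variance of $\mathbf F$ at $\mu$, for every $\mu$ in that support. The last coordinate carries no information about $\mu$, so Step 2 gives the result. ∎

For arbitrary estimators, the worst-case minimax error for the LASSO thus lies between $r^{1-o(1)}$ and $Kr/\log^2r$. We have not determined its exact order.

## 5 Variance Estimation for Misspecified Models

The same extrapolation works without normality or a linear model if added noise is replaced by exchanged observations. Let $(\mathbf x_i^T,y_i)$, $i=1,\ldots,n$, be i.i.d. rows of a matrix $\mathbf Z$. Their dimension and distribution may depend on $n$. For a set $S$ of observations, let $\hat\beta_S$ minimize

$$\frac1{2n}\sum_{i\in S}(y_i-\mathbf x_i^T\beta)^2+P(\beta).$$

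Let $V$ be the total variance of the full-sample estimator, over both covariates and responses.

**Conditions.** There are constants $K_0$ and $\kappa_0>0$ such that:

(a) $\mathrm{var}\,g(\mathbf x_1,y_1)\le K_0E\|\nabla g(\mathbf x_1,y_1)\|^2$ for all locally Lipschitz $g$.

(b) $E\|\mathbf Z\|_{\mathrm{op}}^6\le K_0n^3$.

(c) $P$ is $\kappa_0$-strongly convex, and $P\ge P(0)=0$.

Conditions (a) and (b) hold, for example, if $d=O(n)$ and the rows are centered, uniformly Lipschitz images of standard normal vectors. This allows nonlinear regression functions and heteroscedastic, nonnormal errors. Condition (c) holds for the LASSO plus a fixed ridge term, and for the SCAD plus a ridge term of curvature above $1/(a-1)$.

For large $n$, put

$$\delta=\frac{32\log\log n}{\log n},\qquad m=\Big\lceil\frac{\log n}{16}\Big\rceil.$$

Let $\rho_l$ and $w_l$ be given by (3.2) on $[1-\delta/2,1-\delta/4]$. Hold $\lceil\delta n\rceil$ observations in reserve, and let $S$ be the rest. For each $l$, form $S_l$ by replacing each member of $S$, independently with probability $1-\rho_l$, by a distinct reserve observation. Define

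$$\hat V=\frac12\sum_{l=1}^mw_l\|\hat\beta_S-\hat\beta_{S_l}\|^2,$$

and set $\hat V=0$ if the reserve is too small for some $l$.

**Theorem 5.1** *Under Conditions (a)–(c),*

$$\hat V-V=O_P\big(\sqrt{\log\log n/\log n}\big),$$

*uniformly over the distributions and penalties satisfying them.*

**Proof.** In this proof $K$ may depend on $K_0$ and $\kappa_0$. By the Chernoff bound, the reserve is exhausted with probability at most $me^{-\delta n/6}\to0$. We may therefore analyze the version with an unlimited reserve.

For a sample $I$ of size at most $n$, put $N_I=\|\mathbf Z_I\|_{\mathrm{op}}/\sqrt n$. Comparing $\hat\beta_I$ with $\beta=0$ shows that $\|\hat\beta_I\|\le KN_I$, and that the residual vector $\mathbf e$ has $\|\mathbf e\|\le\sqrt nN_I$.

Suppose that a differentiable function $g$ is added to the criterion, and that the result is still $\kappa_0$-strongly convex. Then the minimizer moves by at most $\|\nabla g(\hat\beta_I)\|/\kappa_0$. We use this twice. First, the local Lipschitz constant of $\mathbf Z_I\mapsto\hat\beta_I$, for the Frobenius norm, is at most

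$$Kn^{-1/2}N_I(1+N_I).\tag{5.1}$$

Second, deleting a fixed subset $D$ of $I$ moves the minimizer by at most $Kn^{-1/2}N_I\|\mathbf e_D\|$. By exchangeability and Condition (b),

$$E\|\hat\beta_I-\hat\beta_{I\setminus D}\|^2\le K|D|/|I|.\tag{5.2}$$

In particular, the total variance $V_S$ of $\hat\beta_S$ is bounded, and $|V_S-V|\le K\sqrt\delta$.

Let $T_l=\|\hat\beta_S-\hat\beta_{S_l}\|^2/2$. By the Hoeffding decomposition (Efron and Stein, 1981), $ET_l=G(\rho_l)$, where

$$G(\zeta)=\sum_{j\ge1}a_j(1-\zeta^j),\qquad a_j\ge0,\qquad\sum_ja_j=V_S.$$

Lemma 3.1 gives

$$|E\hat V-V_S|\le2V_Se^{-m\delta/4}\le K(\log n)^{-1/2},\qquad\sum_l|w_l|\le(8e)^m\le Kn^{1/5}.$$

It remains to bound $\mathrm{var}\,T_l$. Condition on the set of replaced indices. By (5.1), the gradient of $T_l$ has norm at most $Kn^{-1/2}(1+N_S+N_{S_l})^3$. The Poincaré inequality tensorizes, so the conditional variance is at most $K/n$.

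The conditional mean is a bounded function $t(B)$ of the binomial number $B$ of replacements. Samples with $b$ and $b'$ replacements can be coupled to differ in $|b-b'|$ observations. Applying (5.2) twice gives $|t(b)-t(b')|^2\le K|b-b'|/n$. Hence $\mathrm{var}\,t(B)\le Kn^{-1/2}$.

Each $T_l$ thus has standard deviation at most $Kn^{-1/4}$, and $\hat V$ has standard deviation at most $Kn^{-1/20}$. Together with the two bias bounds, this proves the theorem. ∎

The tuning in Sections 3 and 5 is chosen to obtain rates. Its constants are not optimized, and we make no claim about performance in moderate samples. A data-driven $\lambda$ is covered by Theorem 3.1 only if the whole procedure remains Lipschitz.

## References

Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.*, **49**, 1864–1903.

Breiman, L. (1992). The little bootstrap and other methods for dimensionality selection in regression: X-fixed prediction error. *J. Amer. Statist. Assoc.*, **87**, 738–754.

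Chatterjee, A. and Lahiri, S. N. (2011). Bootstrapping lasso estimators. *J. Amer. Statist. Assoc.*, **106**, 608–625.

Clarté, L., Vandenbroucque, A., Dalle, G., Loureiro, B., Krzakala, F. and Zdeborová, L. (2024). Analysis of bootstrap and subsampling in high-dimensional regularized regression. *Proc. Conference on Uncertainty in Artificial Intelligence*.

Cook, J. R. and Stefanski, L. A. (1994). Simulation-extrapolation estimation in parametric measurement error models. *J. Amer. Statist. Assoc.*, **89**, 1314–1328.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Ann. Statist.*, **9**, 586–596.

El Karoui, N. and Purdom, E. (2018). Can we trust the bootstrap in high-dimensions? The case of linear models. *J. Mach. Learn. Res.*, **19**(5), 1–66.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.*, **96**, 1348–1360.

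Fan, J. and Peng, H. (2004). Nonconcave penalized likelihood with a diverging number of parameters. *Ann. Statist.*, **32**, 928–961.

Good, I. J. and Toulmin, G. H. (1956). The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika*, **43**, 45–63.

Houdré, C. and Kagan, A. (1995). Variance inequalities for functions of Gaussian variables. *J. Theoret. Probab.*, **8**, 23–30.

Hunter, D. R. and Li, R. (2005). Variable selection using MM algorithms. *Ann. Statist.*, **33**, 1617–1642.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, New York.

Leeb, H. and Pötscher, B. M. (2006). Performance limits for estimators of the risk or distribution of shrinkage-type estimators, and some general lower risk-bound results. *Econometric Theory*, **22**, 69–97.

Li, R. (2001). Asymptotics and characterizations of nonconvex penalized least squares estimators. Manuscript, Pennsylvania State University.

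Moitra, A. and Saks, M. (2013). A polynomial time algorithm for lossy population recovery. *Proc. IEEE Symposium on Foundations of Computer Science*, 110–116.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Oliveira, N. L., Lei, J. and Tibshirani, R. J. (2024). Unbiased risk estimation in the normal means problem via coupled bootstrap techniques. *Electron. J. Statist.*, **18**.

Orlitsky, A., Suresh, A. T. and Wu, Y. (2016). Optimal prediction of the number of unseen species. *Proc. Natl. Acad. Sci. USA*, **113**, 13283–13288.

Osipenko, K. Yu. (2000). *Optimal Recovery of Analytic Functions*. Nova Science, Huntington, NY.

Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. *Proc. Conference on Learning Theory*.

Pötscher, B. M. (2009). Confidence sets based on sparse estimators are necessarily large. *Sankhyā A*, **71**, 1–18.

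Sahai, A. and Vadhan, S. (2003). A complete problem for statistical zero knowledge. *J. ACM*, **50**, 196–249.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.*, **9**, 1135–1151.

Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. *J. Roy. Statist. Soc. B*, **58**, 267–288.

Tibshirani, R. J. and Taylor, J. (2012). Degrees of freedom in lasso problems. *Ann. Statist.*, **40**, 1198–1232.

Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *Ann. Statist.*, **38**, 894–942.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. Roy. Statist. Soc. B*, **76**, 217–242.
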